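# Supply Chain Networks with Adaptive Sourcing: Maximum Flow, Limiting Fill Rates and the Long-Run Cost of Order Inflation

Claude

*Autonomous unpublished manuscript*

## Abstract

In the supply chain network model of Sanabria (2026), sourcing shares are fixed during the shortage game, and order inflation never lowers total deliveries. We let every node reset its shares, period after period, to the proportions in which it was actually supplied. In the long run this reverses the comparison. On every open network with positive capacities, deliveries under truthful ordering increase to the maximum flow over the existing links. If every node has a market of its own, the truthful fill rates also converge, to explicit limits that depend only on links, demands and capacities. When nodes instead play the one-period shortage equilibrium, resellers can hide a shortage from their customers indefinitely. On acyclic networks with at most $d$ nodes per path, long-run deliveries are then at least $1/\lceil d/2\rceil$ of the truthful level, and this constant is best possible. With cycles no positive fraction is guaranteed. There is no long-run loss if every reseller passes on a fixed positive fraction of its shortfall.

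## 1 Introduction

A rationed firm has two simple responses. It can order more from all its suppliers, or it can move its business toward the suppliers that deliver.

Sanabria (2026) analyzes the first response on a general capacitated network with pro rata rationing. An inflated order reaches suppliers with idle capacity, so every equilibrium of this *shortage game* delivers at least as much in total as truthful ordering. The comparison holds the sourcing shares fixed. In that paper's application, however, the shares are measured from delivered trade flows, and a shortage changes those flows. Measuring again after the shock would give a different routing matrix.

This suggests two questions. Where does the network go if the shares keep following the deliveries? Is order inflation still harmless to the total?

The two responses turn out to interfere. A low fill rate tells a customer to buy elsewhere, and under truthful ordering this signal is enough for the network to attain the maximum flow. A reseller that inflates its orders can fill its own customers in full at the expense of its supplier's other buyers. Its customers then see no shortage, and the alternatives that only they can reach stay idle.

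### 1.1 Contributions of the Paper

Throughout, the network is open, capacities are positive, and every node can reach a market (Assumption 1).

- **Truthful ordering attains the maximum flow.** Total deliveries increase to the most that a planner could deliver over the same links, with or without cycles. The same holds under order inflation unless some reseller *masks* its shortage, in a precise sense (Theorem 2).
- **Who is rationed, and by how much.** If every node has its own market, all truthful fill rates converge. The limits are given by a sequence of cut problems (Theorem 3).
- **A size-free rate when full service is possible.** In that case the unserved fraction under truthful ordering is $O(n^{-1/2})$ in period $n$. The constant depends only on the longest path and the smallest initial share (Proposition 4).
- **The exact long-run cost of the shortage game.** The worst-case loss factor is $\lceil d/2\rceil$ on acyclic networks of depth at most $d$, and it is unbounded on a cycle of two nodes (Theorem 5).

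### 1.2 Literature Review

The paper relates to work on rationing games, matrix scaling and decentralized routing.

Order inflation under rationing is studied by Lee et al. (1997) and Cachon and Lariviere (1999). We take its network form and our one-period model from Sanabria (2026), whose clearing map is that of Eisenberg and Noe (2001). That paper also has a rebalancing rule, which drops rationing suppliers outright. It does not determine what this rule delivers in the long run or combine it with the game. Doroudi et al. (2020) study trust-based ordering in disrupted supply chains by simulation.

With one tier of pure producers and one tier of pure customers, our truthful dynamics is the iteration of Sinkhorn and Knopp (1967), except that a row is rescaled only when it exceeds its capacity. For matrices that cannot be scaled, the limits of the Sinkhorn iteration were established and described by Gietl and Reffel (2013), Aas (2014) and Hayashi et al. (2024). Wang (2026) gives recent rates. Theorems 2 and 3 are counterparts of that limit theory for networks with capacities in series and with cycles. The bipartite theory rests on alternating minimization of a divergence. We know of no such representation here, and our convergence proofs use a different method. Proposition 4 does adapt the standard entropy argument for Sinkhorn's iteration (Altschuler et al. 2017; Chakrabarty and Khanna 2021).

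Local rules that attain or approximate maximum throughput are well known. Tassiulas and Ephremides (1992), Awerbuch and Leighton (1993) and Como et al. (2015) route according to queues or densities. Garg and Young (2002) adjust path rates in small steps in response to losses. Our rule has no queues and no step size, and our interest is in how it interacts with strategic orders. The recursion in Theorem 3 is, with arcs reversed, a version of the sparsest-cut construction of thin flows without resetting (Koch and Skutella 2011). What we add is that the dynamics converges to it. The lower bound in Theorem 5 uses the path counting familiar from blocking flows (Dinic 1970).

Section 2 sets up the model. Section 3 treats the long-run behavior of deliveries, Section 4 treats the shortage game, and Section 5 concludes. Proofs are in the appendices.

## 2 Model

### 2.1 Orders and deliveries in one period

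The nodes are $V=\{1,\dots,N\}$. Node $j$ has an own-market requirement $\alpha_j\ge0$ and a capacity $C_j$. It places a share $p_{ij}\ge 0$ of its order with node $i$, and we write $P=[p_{ij}]_{i,j\in V}$. It produces the remaining share $p_{0j}:=1-\sum_{i\in V}p_{ij}\ge0$ itself.

We treat own production as an extra supplier $0$, with $\alpha_0=0$ and fill rate $\psi_0=1$, and put $V_0=V\cup\{0\}$. If $p_{ij}>0$, then $i\to j$ is a *link*, $i$ is a *source* of $j$, and $j$ is a *customer* of $i$. The set of customers of members of $A\subseteq V_0$ is $\Gamma(A)$. We write $\alpha(A)$ and $C(A)$ for sums over $A$. The *depth* is the largest number of nodes of $V$ on a simple directed path.

**Assumption 1** (Open, active network). $C>0$. Every node is reachable from $0$; equivalently, the spectral radius satisfies $\rho(P)<1$. From every node there is a path, possibly trivial, to a node with $\alpha_j>0$.

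The map $T(y)=(\alpha+Py)\wedge C$ is monotone on $[0,C]$. From any starting point its iterates converge to its unique fixed point, the clearing vector $q$ (Sanabria 2026, Theorem 1). Consequently, for $y\in[0,C]$,

$$y\le T(y)\ \Rightarrow\ y\le q,\qquad y\ge T(y)\ \Rightarrow\ y\ge q. \tag{1}$$

Given orders $x$ and fill rates $\psi$, the requirements are $\lambda=\alpha+Px$. The sources of $j$ fill its order at the average rate $\Psi_j=\sum_{i\in V_0}p_{ij}\psi_i$.

**Definition 1** (Outcomes). An *outcome* at $P$ is a pair $(x,\psi)\in[0,C]\times[0,1]^N$ such that, for every $j\in V$,

$$x_j\ge\lambda_j\wedge C_j,\qquad \psi_j\lambda_j=x_j\Psi_j=:R_j. \tag{2}$$

Node $j$ is *truthful* if $x_j=\lambda_j\wedge C_j$. The outcome is a *shortage equilibrium* if $\psi_j=1$ whenever $x_j<C_j$.

In words, a node orders at least its requirement, up to capacity, and distributes its receipts $R_j$ pro rata. The last part of the definition restates conditions (SE1)–(SE2) of Sanabria (2026). Shortage equilibria exist, and there is exactly one if $\alpha>0$ (Theorems 7(b) and 9(d) there).

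By (1), every outcome has $x\ge q$. Induction along the paths of Assumption 1 gives $q>0$, and then $\psi>0$ and $\Psi>0$. There is exactly one outcome in which all nodes are truthful: $x=q$, and $\psi$ solves the nonsingular linear system $\psi_j=(q_j/\lambda_j)\Psi_j$.

We use two consequences of (2) repeatedly. A truthful node has $\psi_j\le\Psi_j$. Also, in any outcome,

$$R_j\le C_j\Psi_j,\quad\text{with equality if }\psi_j<\Psi_j, \tag{3}$$

because $\psi_j<\Psi_j$ means $x_j<\lambda_j$, which forces $x_j=C_j$.

### 2.2 The planner's benchmark

A *feasible flow* $g$ assigns shipments $g_{ij}\ge0$ to the links and sales $s_j\in[0,\alpha_j]$ to the markets, with

$$g_j:=\sum_{i\in V_0}g_{ij}=s_j+\sum_{k\in V}g_{jk}\le C_j\qquad(j\in V).$$

Its *value* is $\sum_js_j=\sum_jg_{0j}$. Let $Q^*$ be the maximum value.

Let $0\in A\subseteq V_0$, and write $g(A,B)$ for the total shipment from $A$ to $B$. Summing the balance equations over $A^c$ shows that the value of $g$ equals

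$$\sum_{j\in A\setminus\{0\}}s_j+g(A,A^c)-g(A^c,A)\ \le\ \operatorname{cap}(A):=\alpha(A)+C(\Gamma(A)\setminus A). \tag{4}$$

Every outcome defines a feasible flow, with shipments $f_{ij}=\psi_ip_{ij}x_j$, sales $\alpha_j\psi_j$ and throughputs $R_j$. Its value is the total delivered,

$$Q=\sum_j\alpha_j\psi_j=\sum_jp_{0j}x_j .$$

### 2.3 Adaptive sourcing

**Definition 2** (Sourcing path). Let $P^0$ satisfy Assumption 1. A *sourcing path* consists of an outcome $(x^n,\psi^n)$ at $P^n$ for each period $n=0,1,\dots$, where

$$p^{n+1}_{ij}=\frac{f^n_{ij}}{R^n_j}=p^n_{ij}\,\frac{\psi^n_i}{\Psi^n_j}\qquad(i\in V_0,\ j\in V). \tag{5}$$

It is the *truthful path* if all nodes are always truthful, and a *strategic path* if every outcome is a shortage equilibrium.

Superscripts denote periods, and $Q_n$ is the total delivered in period $n$. Rule (5) preserves the set of links, so Assumption 1 holds in every period and $Q^*$ does not change.

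**Remark 1** (Scope). Each period is the stationary regime of Sanabria (2026), in which exposed nodes have no stock left. Rule (5) is a behavioral assumption, and strategic nodes optimize one period at a time. A node with $p^0_{0j}>0$ may expand its own production up to $C_j$. A separate limit on production, or on a link, is modeled by inserting a node.

## 3 Long-Run Deliveries

We first record that shares taken from a feasible flow deliver at least as much as that flow.

**Lemma 1.** Let $g$ be a feasible flow that is positive on every link, and let $p_{ij}=g_{ij}/g_j$. Every outcome at $P$ has $x_j\ge g_j$ for all $j$, and its total $Q$ is at least the value of $g$.

A *reseller* is a node with no own production and at least one customer. Along a sourcing path, a reseller $j$ *masks* if

$$\sum_n(1-\Psi^n_j)=\infty\qquad\text{and}\qquad\sum_n(1-\psi^n_j)<\infty .$$

Such a node suffers an unbounded cumulative shortfall rate and shows its customers a bounded one.

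**Theorem 2** (Convergence to the maximum flow). Under Assumption 1, every sourcing path has the following properties.

(a) *Monotonicity.* $Q_n$ is nondecreasing, with a limit $Q_\infty\le Q^*$.

(b) *Loss requires masking.*
$$Q^*-Q_\infty\le\lim_{n\to\infty}\ \sum_{i\text{ masks}}\ \sum_jf^n_{ij}.$$

(c) *Efficiency.* Suppose there is $\varepsilon>0$ such that $1-\psi^n_j\ge\varepsilon(1-\Psi^n_j)$ for every reseller $j$ and all large $n$. Then $Q_\infty=Q^*$. In particular, $Q_\infty=Q^*$ whenever the resellers are truthful, and hence on the truthful path.

Reaching a maximum flow can require a buyer to give up a supplier so that another buyer can use it. Pro rata rationing brings this about: both buyers are rationed, and the one with an alternative drifts away.

The next result describes how the unavoidable shortage is shared.

**Theorem 3** (Limiting fill rates). Let Assumption 1 hold with $\alpha>0$. On the truthful path:

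(a) *Convergence.* $\psi^n$ converges to a vector $\psi^*>0$.

(b) *Exposure.* The set $A_1=\{j\in V_0:\psi^*_j=1\}$ is the largest minimizer of $\operatorname{cap}$. Moreover, $\psi^*_j=1$ if and only if every maximum flow serves market $j$ in full.

(c) *Lower levels.* Let $A\ne V_0$ consist of the members of $V_0$ at the $r\ge1$ highest values of $\psi^*$. For $j\notin A$ put $\beta_j=\max\{\psi^*_i:i\in A,\ i\to j\}$, with $\max\emptyset=0$. The next value of $\psi^*$ is

$$\max_{\emptyset\ne X\subseteq V\setminus A}\ \frac{\sum_{j\in X}C_j\beta_j}{\alpha(X)+C\big(\Gamma(X)\setminus(X\cup\Gamma(A))\big)}, \tag{6}$$

and the nodes at that value form the largest maximizer.

In particular, $\psi^*$ depends on $P^0$ only through its links.

With fixed shares, every node downstream of a capacity shortfall is rationed (Sanabria 2026, Proposition 6). With adaptive shares, a node stays rationed exactly when some optimal plan would ration it.

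The limit need not be the most equal optimal plan. On the chain $0\to1\to2$ with $\alpha=(2,2)$ and $C=(2,1)$, formula (6) gives $\psi^*=(2/3,1/3)$, although $(1/2,1/2)$ is feasible.

**Proposition 4** (Speed of recovery). Let Assumption 1 hold, and suppose that all demand can be met, $Q^*=\alpha(V)$. Let $d$ be the depth, and let $p_{\min}$ be the smallest positive $p^0_{ij}$ with $i\in V_0$. On the truthful path,

$$1-\frac{Q_n}{\alpha(V)}\le\sqrt{\frac{2d\log(1/p_{\min})}{n+1}}.$$

## 4 Order Inflation with Adaptive Sourcing

Start a strategic path and the truthful path from the same $P^0$. In period $0$ the strategic path delivers at least as much (Sanabria 2026, Theorem 9(b)). In the limit it delivers at most as much, since the truthful limit is $Q^*$. The next theorem gives the largest possible gap.

**Theorem 5** (Long-run cost of the shortage game). Under Assumption 1:

(a) *Guarantee.* On an acyclic network of depth at most $d$, every sourcing path has $Q_\infty\ge Q^*/\lceil d/2\rceil$.

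(b) *Sharpness.* Let $d\ge1$, $k=\lceil d/2\rceil$ and $\delta\in(0,1/2)$. There is an acyclic network of depth at most $d$, with $\alpha>0$ and $Q^*=\alpha(V)=k$, whose unique strategic path has $Q_n=1+2\delta(k-1)$ for all $n$.

(c) *Cycles.* For every $\delta\in(0,1/2)$ there is a two-node network, with $\alpha>0$ and $Q^*=\alpha(V)=1$, whose unique strategic path has $Q_n=2\delta$ for all $n$.

Thus the game causes no long-run loss with two tiers, and can lose almost half with three. In (b) and (c) truthful ordering serves every market in the limit, so the entire long-run shortage is due to the game.

**Example 1** (A masked shortage). Plant 1 supplies reseller 2, which supplies plant 3. Let

$$\alpha=(9,1,10),\quad C=(10,100,10),\quad p^0_{01}=p^0_{12}=1,\quad p^0_{23}=0.8,\quad p^0_{03}=0.2.$$

All 20 units of demand are met if plant 3 produces for itself.

*Truthful path.* Let $y_n=10p^n_{03}$ be the own production of plant 3. Then $\psi_1^n=\psi^n_2=10/(20-y_n)$ and $Q_n=10+y_n$, and (5) gives

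$$y_{n+1}=\frac{10y_n(20-y_n)}{100+10y_n-y_n^2}.$$

*Strategic path.* The equilibrium is $x=(10,81,10)$ with $\psi=(1/9,1,1)$. The reseller orders 81 units to obtain the 9 it needs. Plant 3 is supplied in full and never changes its shares. The market of plant 1 receives one unit out of nine.

| Period | 0 | 1 | 2 | 3 | 4 | 5 | Limit |
|---|---|---|---|---|---|---|---|
| Truthful $Q_n$ | 12 | 13.1 | 14.3 | 15.4 | 16.3 | 17.0 | 20 |
| Strategic $Q_n$ | 12 | 12 | 12 | 12 | 12 | 12 | 12 |

The comparison does not depend on nodes remembering only one period.

**Proposition 6** (Trailing averages). Fix $\eta\in(0,1]$, and put $w^0=f^0$ and $w^n=(1-\eta)w^{n-1}+\eta f^n$. Replace (5) by $p^{n+1}_{ij}=w^n_{ij}/w^n_j$. Then $Q_n$ converges, and Theorems 2 and 5 remain true, with the monotonicity in Theorem 2(a) asserted for the value of $w^n$.

## 5 Conclusion

Letting sourcing shares follow deliveries changes the lessons of the fixed-share model in three ways.

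- **Existing links are enough.** Truthful nodes that use only their own delivery records reach the planner's total. A link with a small initial share affects the limit as much as a link with a large one.
- **The short-run gain from inflation does not last.** Relative to truthful ordering, the long-run effect on total deliveries is zero or negative, and the worst case grows with the number of tiers.
- **The harm comes from hiding the shortage.** Inflation by producers and final buyers alone leaves the long-run total intact. For resellers, any fixed positive pass-through of shortfalls suffices.

Three questions remain open. We have no rate of convergence when $Q^*<\alpha(V)$. We have not proved convergence of individual fill rates on strategic paths, or when some $\alpha_j=0$. We have also not treated nodes that anticipate how their orders affect future shares.

## Appendix A. Proofs for Section 3

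### A.1 Proof of Lemma 1

The vector $y=(g_j)_{j\in V}$ satisfies $y\le C$ and $y=s+Py\le\alpha+Py$. By (1), $y\le q\le x$. Hence $Q=\sum_jp_{0j}x_j\ge\sum_jp_{0j}g_j=\sum_jg_{0j}$. ∎

### A.2 Proof of Theorem 2

(a) Lemma 1 with $g=f^n$ gives $x^{n+1}\ge R^n$ and $Q_{n+1}\ge Q_n$. Each $f^n$ is feasible, so $Q_n\le Q^*$.

(b) Define

$$I=\Big\{i\in V_0:\sum_n(1-\psi^n_i)<\infty\Big\},\qquad J=\Big\{j\in V:\sum_n(1-\Psi^n_j)<\infty\Big\}.$$

Put $S=I\cap J$, $K=J\setminus I$ and $M=I\setminus(J\cup\{0\})$. Recall that a product of numbers $t_n\in(0,1]$ has a positive limit if and only if $\sum_n(1-t_n)<\infty$.

*Step 1: $J=\Gamma(I)$, and $f^n_{ij}\to0$ whenever $i\notin I$ and $j\in J$.* Let $a^n_i=\prod_{m<n}\psi^m_i$ and $b^n_j=\prod_{m<n}\Psi^m_j$. By (5), and because shares sum to one,

$$p^n_{ij}=p^0_{ij}\,a^n_i/b^n_j,\qquad b^n_j=\sum_{i\in V_0}p^0_{ij}a^n_i. \tag{7}$$

So $b^n_j$ has a positive limit exactly when $j$ has a source in $I$. If $i\notin I$ and $j\in J$, then $p^n_{ij}\to0$, and $f^n_{ij}\le p^n_{ij}C_j$.

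*Step 2: $R^n_j$ converges for $j\in J$.* We have $R_j^{n+1}=x^{n+1}_j\Psi^{n+1}_j\ge R^n_j\Psi^{n+1}_j$. Thus $R^n_j/b^{n+1}_j$ is nondecreasing. It is bounded, because $R_j^n\le C_j$ and $b^n_j$ decreases to a positive limit. The claim follows.

*Step 3: $R^n_j\to C_j$ for $j\in K$.* Since $j\in J\setminus I$, we have $\psi^n_j<\Psi^n_j$ for infinitely many $n$. In those periods $R^n_j=C_j\Psi^n_j$ by (3). As $\Psi^n_j\to1$, the limit in Step 2 is $C_j$.

*Step 4: the cut.* By Step 1, $\Gamma(S\cup\{0\})\subseteq S\cup K$. Step 3 and (4) therefore give

$$G_n:=\sum_{j\in K}R^n_j+\sum_{j\in S}\alpha_j\psi^n_j\ \longrightarrow\ C(K)+\alpha(S)\ \ge\ \operatorname{cap}(S\cup\{0\})\ \ge\ Q^*. \tag{8}$$

Also by Step 1, the receipts of $J$ equal the shipments of $I=\{0\}\cup S\cup M$ up to $o(1)$:

$$\sum_{j\in S\cup K}R^n_j=Q_n+\sum_{i\in S}(R^n_i-\alpha_i\psi^n_i)+\sum_{i\in M}\sum_jf^n_{ij}+o(1).$$

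Hence $\sum_{i\in M}\sum_jf^n_{ij}=G_n-Q_n+o(1)$, which converges to a number at least $Q^*-Q_\infty$. A node of $M$ has no own production, because $\Gamma(\{0\})\subseteq J$. The nodes of $M$ that have customers are therefore exactly the masking resellers.

(c) The hypothesis rules out masking. A truthful reseller satisfies it with $\varepsilon=1$. ∎

### A.3 Proof of Theorem 3

All outcomes in this subsection are truthful, and $\alpha>0$. We show that the fill rates are constant on the set of accumulation points of $(P^n)$, working down from the highest level.

Write $F$ for the map $P\mapsto P'$ given by (5). Let $\mathcal P$ be the set of routing matrices that use only links of $P^0$ and have $\rho(P)\le\rho(P^0)$. This set is compact, and each member satisfies Assumption 1.

The matrix $F(P)=\operatorname{diag}(\psi)P\operatorname{diag}(\Psi)^{-1}$ is similar to $P\operatorname{diag}(\psi_j/\Psi_j)$, which lies entrywise between $0$ and $P$. So $F$ maps $\mathcal P$ into itself. The pair $(q,\psi)$ is the unique solution, in a compact box, of equations that are jointly continuous in $(P,q,\psi)$. It is therefore continuous on $\mathcal P$, and so is $F$.

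Let $\Omega$ be the set of accumulation points of $(P^n)$. It is nonempty and compact, and $F(\Omega)\subseteq\Omega$. By Theorem 2(a), $Q$ is constant on $\Omega$.

In the next two lemmas, sources, customers and $\Gamma$ refer to the links of the matrix $P\in\Omega$ under discussion. These links do not change along its orbit $P,F(P),F^2(P),\dots$. For $A\subsetneq V_0$ put

$$\mu_A(P)=\max_{j\in V_0\setminus A}\psi_j(P).$$

**Lemma 7** (Maximum principle). Let $P\in\Omega$, and let primes denote quantities at $F(P)$. Let $A\subsetneq V_0$ be empty or contain $0$, and put $E=\Gamma(A)\setminus A$ and $\theta=\mu_A(P)$. Suppose that all sources of nodes in $A\cup E$ lie in $A$, and that $R'_j=R_j$ for $j\in E$. Define

$$Z=\{j\in V_0\setminus A:\psi_j=\theta\},\qquad Z'=\{j\in V_0\setminus A:\psi'_j=\theta\}.$$

Then $\mu_A(F(P))\le\theta$ and $Z'\subseteq Z$. Moreover, every customer of a member of $Z'$ has all its sources in $Z$.

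*Proof.* Let $W=V\setminus(A\cup E)$. Customers of members of $V_0\setminus A$ lie in $W$, and sources of nodes in $W$ lie outside $A$. In particular $R_k\le C_k\Psi_k\le\theta C_k$ for $k\in W$.

By (5), $R_j=\alpha_j\psi_j+\sum_kp'_{jk}R_k$ for every $j\in V$. So the vector $y$ equal to $R/\theta$ on $W$ and to zero elsewhere satisfies $y\le T'(y)$. By (1),

$$e_k:=\theta q'_k-R_k\ge0\qquad(k\in W).$$

For $j\in V\setminus A$ it follows that

$$h_j:=\theta\lambda'_j-R_j=\alpha_j(\theta-\psi_j)+\sum_{k\in W}p'_{jk}e_k\ \ge0 .$$

If $A=\emptyset$, then $\theta=\psi_0=1$, and we also put $h_0:=\sum_kp'_{0k}e_k=Q'-Q=0$. In all cases,

$$h_j=0\ \Longrightarrow\ \psi_j=\theta,\ \text{ and } e_k=0\text{ for every customer }k\text{ of }j. \tag{9}$$

Call the members of $V_0\setminus(A\cup W)$ *roots*. They are the nodes of $E$ if $A\neq\emptyset$, and $0$ otherwise. A root $j$ has $\psi'_j\le\theta$, with equality only if $h_j=0$. For $j\in E$ this follows from $\psi'_j=R_j/\lambda'_j$, and for $j=0$ it is immediate.

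Each $k\in W$ is reached from a root by a path whose other nodes lie in $W$. To see this, take a path from $0$ to $k$ and start at its last member outside $W$.

Suppose that $k\in W$ maximizes $\psi'$ over $V_0\setminus A$. Since $\psi'_k\le\Psi'_k$ and $\Psi'_k$ is an average over sources outside $A$, all sources of $k$ are maximizers too. Also $\psi_k'=\Psi_k'$, so $q'_k=\lambda'_k$. Following the path backward, we find a root that is a maximizer. Hence $\mu_A(F(P))\le\theta$.

If $k\in Z'\cap W$, the same argument shows that the whole path lies in $Z'$, and that $h=e$ at each of its nodes in $W$. Its root has $h=0$, and (9) carries this along the path. Thus $h=0$ on $Z'$, and (9) gives $Z'\subseteq Z$.

Finally, let $k$ be a customer of a member of $Z'$, so that $e_k=0$. If $q'_k=C_k$, then $\theta C_k=R_k\le C_k\Psi_k$. Otherwise $q'_k=\lambda'_k$, so $h_k=0$ and $\theta=\psi_k\le\Psi_k$. Either way $\Psi_k\ge\theta$. The sources of $k$ lie outside $A$, so they all have fill rate exactly $\theta$. ∎

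Call $A\subseteq V_0$ *settled at* $P\in\Omega$ if, along the orbit of $P$, each member of $A$ has a constant fill rate that always strictly exceeds every fill rate outside $A$. The empty set is settled. A nonempty settled set contains $0$.

**Lemma 8** (Settled sets).

(a) Let $A\ne V_0$ be settled at $P\in\Omega$. Then $\mu_A$ is nonincreasing along the orbit of $P$. In a step that leaves $\mu_A$ unchanged, its set of maximizers gains no member.

(b) The set $\Theta$ of all values $\psi_j(P)$, with $P\in\Omega$ and $j$ in a set settled at $P$, is finite.

*Proof.* We claim that every settled set $A$ has the following property:

$(\ast)$ Each node of $\Gamma(A)$ has all its sources in $A$, and these sources have a common fill rate.

If a settled set $A\ne V_0$ satisfies $(\ast)$, then Lemma 7 applies to it at every step of the orbit. Indeed, a node $j\in A\setminus\{0\}$ has $\Psi_j\ge\psi_j$, so it has one source in $A$ and hence all of them. A node $j\in E$ has a constant $\Psi_j>\psi_j$, so $R_j=C_j\Psi_j$ is constant by (3).

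We prove $(\ast)$ by induction on the number of distinct fill rates in $A$. The empty case is trivial. Otherwise let $\theta$ be the lowest fill rate in $A$, let $Z$ be the set of members at that level, and put $A^-=A\setminus Z$. The set $A^-$ is settled and satisfies $(\ast)$ by induction. Lemma 7 applies to $A^-$ with $Z'=Z$, and shows that customers of $Z$ have all their sources in $Z$. This proves $(\ast)$. Part (a) now follows from Lemma 7.

For (b), keep this notation. If $A^-=\emptyset$, then $\theta=1$. Otherwise, by $(\ast)$, each $j\in Z$ has all its sources in $Z$ or all in $A^-$. In the second case $R_j=C_j\Psi_j$ by (3). Each $k\in\Gamma(Z)\setminus Z$ buys only from $Z$ and has $\psi_k<\Psi_k=\theta$, so $R_k=\theta C_k$. Flow balance on $Z$ reads

$$\sum_{j\in Z\cap\Gamma(A^-)}C_j\Psi_j=\theta\,\big[\alpha(Z)+C(\Gamma(Z)\setminus Z)\big].$$

Each $\Psi_j$ on the left is one of the higher levels of $A$, and there are finitely many choices for the sets involved. By induction on $r\le N+1$, the $r$-th highest level of a settled set lies in a finite set that does not depend on $P$. ∎

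**Proof of Theorem 3(a).** Call $A\subseteq V_0$ *uniform* if it is settled at every $P\in\Omega$ and the fill rate of each of its members is constant on $\Omega$. The empty set is uniform. We show that every uniform $A\ne V_0$ is strictly contained in a uniform set. It then follows that $V_0$ is uniform, so $\psi^n$ converges to the common, positive value of $\psi$ on $\Omega$.

Put

$$\theta=\max_\Omega\mu_A,\qquad Z(P)=\{j\in V_0\setminus A:\psi_j(P)=\theta\}.$$

By Lemma 8(a), $Z(F(P))\subseteq Z(P)$ on $\Omega$. Choose $\hat P\in\Omega$ such that $\hat Z=Z(\hat P)$ is minimal under inclusion, and put $B=A\cup\hat Z$. It suffices to show that $Z(P)=\hat Z$ for all $P\in\Omega$. For then $\hat Z\ne\emptyset$, because $\theta$ is attained, and $B$ is uniform.

If $B=V_0$, this follows from minimality. Otherwise $\mu_B(\hat P)<\theta$, and we adapt the standard argument for Lyapunov functions with few critical values (compare Benaïm 1999). By Lemma 8(b) we can choose $c\notin\Theta$ with $\mu_B(\hat P)<c<\theta$. Let

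$$\mathcal K=\{P\in\Omega:\mu_B(P)\le c\}.$$

For $P\in\mathcal K$ we have $Z(P)\subseteq\hat Z$. By minimality, $Z(\cdot)=\hat Z$ along the whole orbit of $P$, so $B$ is settled at $P$. By Lemma 8(a), $\mu_B$ is nonincreasing along the orbit. In particular $F(\mathcal K)\subseteq\mathcal K$.

The value $\mu_B$ cannot equal $c$ along the whole orbit. If it did, its set of maximizers would eventually be constant. Together with $B$ it would form a settled set at a later point of the orbit, which would give $c\in\Theta$. The sets $\{P\in\mathcal K:\mu_B(F^m(P))<c\}$ are therefore relatively open, increase with $m$, and cover $\mathcal K$. By compactness there is one $m\ge1$ with $\mu_B(F^m(P))<c$ for all $P\in\mathcal K$.

It follows that, for all large $n$,

$$\mu_B(P^n)\le c\ \Longrightarrow\ \mu_B(P^{n+m})\le c.$$

Otherwise some accumulation point $P\in\mathcal K$ would have $\mu_B(F^m(P))\ge c$. Since $\hat P\in\Omega$, the premise holds for arbitrarily large $n$. It therefore holds along an entire progression $n_0,n_0+m,n_0+2m,\dots$.

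All accumulation points of $(P^n)$ along this progression lie in $\mathcal K$. Every point of $\Omega$ is the image of one of them under $F^r$ for some $0\le r<m$. Hence $\Omega=\mathcal K$, and $Z(P)=\hat Z$ on $\Omega$. ∎

**Proof of Theorem 3(b) and (c).** Links and $\Gamma$ now refer to $P^0$ again. Put $\Psi^*_j=\max_{i\to j}\psi^*_i$. In (7) we have $(a^n_i)^{1/n}\to\psi^*_i$, so $p^n_{ij}\to0$ unless $\psi^*_i=\Psi^*_j$. The flow $f$ at any point of $\Omega$ thus has sales $\alpha_j\psi^*_j$ and satisfies

$$f_{ij}>0\Rightarrow\psi^*_i=\Psi^*_j,\qquad\psi^*_j\le\Psi^*_j,\qquad R_j\le C_j\Psi^*_j\ \text{ with equality if }\psi^*_j<\Psi^*_j. \tag{10}$$

(b) By (10), $A_1\setminus\{0\}\subseteq\Gamma(A_1)$. The nodes of $\Gamma(A_1)$ receive only from $A_1$, and those outside $A_1$ receive $C_j$. So $f$ attains equality in (4) for $A_1$. Hence $f$ is a maximum flow and $A_1$ minimizes $\operatorname{cap}$.

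Every maximum flow therefore attains equality in (4) for every minimizer, and so serves the markets of that minimizer in full. Applied to $f$, this shows that every minimizer is contained in $A_1$. Applied to $A_1$, it shows that every maximum flow serves $A_1$ in full. The maximum flow $f$ rations all other markets.

(c) Let $\theta$ be the next value of $\psi^*$ and $Z$ its level set. By (10), nodes of $\Gamma(A)$ receive only from $A$. Each $j\notin A$ receives exactly $C_j\beta_j$ from $A$. Each $j\notin\Gamma(A)$ receives at most $\theta C_j$ in total. For nonempty $X\subseteq V\setminus A$, flow balance on $X$ gives

$$\sum_{j\in X}C_j\beta_j\ \le\ \sum_{j\in X}\alpha_j\psi^*_j+\theta\,C\big(\Gamma(X)\setminus(X\cup\Gamma(A))\big).$$

So the ratio in (6) is at most $\theta$, and it is strictly smaller unless $X\subseteq Z$.

For $X=Z$ equality holds. Nodes of $Z$ have $\Psi^*_j\ge\theta$, so they receive nothing from outside $A\cup Z$. Each $j\in\Gamma(Z)\setminus(Z\cup\Gamma(A))$ has $\psi^*_j<\Psi^*_j=\theta$, so it receives $\theta C_j$, all from $Z$. ∎

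### A.4 Proof of Proposition 4

Put $D=\alpha(V)$. Take a feasible flow $g$ that serves all demand, and remove its cycles. It is then a sum of simple paths from $0$, of total weight $D$, each with at most $d$ links. Define

$$H_n=\sum_{i\to j}g_{ij}\log(1/p^n_{ij})\ge0,\qquad\text{so that}\qquad H_0\le dD\log(1/p_{\min}).$$

Omit the period superscript. By (5), flow balance for $g$, and $\psi_j/\Psi_j=q_j/\lambda_j$,

$$H_n-H_{n+1}=\sum_j\big[(g_j-\alpha_j)\log\psi_j-g_j\log\Psi_j\big]=-\sum_j\alpha_j\log\psi_j-\sum_jg_j\log\frac{\lambda_j}{q_j}.$$

If $\lambda_j>q_j$, then $q_j=C_j\ge g_j$. Hence $g_j\log(\lambda_j/q_j)\le\lambda_j-q_j$ for every $j$. Moreover,

$$\sum_j(\lambda_j-q_j)=D-\sum_jp_{0j}q_j=D-Q_n=\sum_j\alpha_j(1-\psi_j).$$

Using $t-1-\log t\ge(1-t)^2/2$ on $(0,1]$ and then the Cauchy–Schwarz inequality,

$$H_n-H_{n+1}\ge\frac12\sum_j\alpha_j(1-\psi_j)^2\ge\frac{(D-Q_n)^2}{2D}.$$

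Sum over periods $0,\dots,n$. Since $Q_n$ is nondecreasing, $(n+1)(D-Q_n)^2\le2DH_0$, which gives the claim. ∎

## Appendix B. Proofs for Section 4

### B.1 Proof of Theorem 5

(a) We use the notation of Section A.2. As the network is acyclic, $f^n$ is a sum of paths from $0$ to markets, of total weight $Q_n$. Mark the nodes of a path that lie in $K$, and also mark its last node if that node lies in $S$. Then $G_n$ is the sum over paths of the weight times the number of marked nodes.

Suppose that two consecutive nodes $i,j$ of a path are marked. Then $i\in K$, since $i$ is not last, and $j\in J$. By Step 1, the paths that use such a link have total weight $o(1)$. Every other path has at most $\lceil d/2\rceil$ marked nodes. Hence $G_n\le\lceil d/2\rceil Q_n+o(1)$, and (8) gives the claim.

(b) Take the chain

$$u_1\to r_1\to u_2\to\dots\to r_{k-1}\to u_k,$$

which has $2k-1\le d$ nodes. Every $u_l$ has capacity $1$. Put $p^0_{0u_1}=1$ and $\alpha_{u_k}=1$. For $l<k$ put

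$$\alpha_{u_l}=1-\delta,\quad\alpha_{r_l}=\delta,\quad C_{r_l}=1/\delta,\quad p^0_{u_lr_l}=1,\quad p^0_{r_lu_{l+1}}=1-2\delta,\quad p^0_{0u_{l+1}}=2\delta .$$

All demand is met if each $u_l$ produces one unit and, for $l<k$, ships $\delta$ to $r_l$. So $Q^*=\alpha(V)=k$.

Let $x_{u_l}=1$ for all $l$. For $l<k$ let

$$x_{r_l}=\frac{(1-\delta)^2}{\delta},\qquad \psi_{u_l}=\frac{\delta}{1-\delta},$$

and let all other fill rates be $1$. We check Definition 1.

- Each $u_l$ orders at capacity and receives $1$. Its requirement is $(1-\delta)/\delta$ for $l<k$ and $1$ for $l=k$, which matches its fill rate.
- Each $r_l$ has requirement $1-\delta$ and receives $x_{r_l}\psi_{u_l}=1-\delta$. Its order lies between this requirement and its capacity.

This is a shortage equilibrium, and it is the only one because $\alpha>0$. All sources of any given node have the same fill rate, so (5) leaves $P^0$ unchanged. In every period $Q_n=\sum_jp_{0j}x_j=1+2\delta(k-1)$.

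(c) Take two nodes $u$ and $r$ with

$$\alpha_u=1-\delta,\quad C_u=1,\quad\alpha_r=\delta,\quad C_r=1/\delta,\quad p^0_{ur}=1,\quad p^0_{ru}=1-2\delta,\quad p^0_{0u}=2\delta.$$

The calculation in (b) shows that $x=(1,(1-\delta)^2/\delta)$ and $\psi=(\delta/(1-\delta),1)$ form the unique shortage equilibrium, and that the shares never change. Thus $Q_n=2\delta$ for all $n$. If instead $u$ produces one unit and ships $\delta$ to $r$, all demand is met, so $Q^*=1$. ∎

### B.2 Proof of Proposition 6

Each $w^n$ is a convex combination of feasible flows, so it is feasible. It is positive on every link. By Lemma 1, $x^{n+1}_j\ge w^n_j$, and $Q_{n+1}$ is at least the value of $w^n$. The value of $w^n$ is therefore nondecreasing, and it converges. Since

$$f^n=\big(w^n-(1-\eta)w^{n-1}\big)/\eta, \tag{11}$$

$Q_n$ converges to the same limit.

It remains to check Steps 1 and 2 of Section A.2, since the later steps and the proof of Theorem 5(a) do not otherwise use the update rule. For $n\ge1$ put

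$$Y^n_j=(1-\eta)w^{n-1}_j+\eta x^n_j,\qquad \kappa^n_j=\eta x^n_j/Y^n_j.$$

Then $Y^n_j\ge w_j^{n-1}$ and $\kappa^n_j\in[\eta,1]$, and

$$w^n_{ij}=p^n_{ij}Y^n_j\big[1-\kappa^n_j(1-\psi^n_i)\big],\qquad w^n_j=Y^n_j\big[1-\kappa^n_j(1-\Psi^n_j)\big].$$

So (7) holds from period $1$ on, with the two brackets in place of $\psi^n_i$ and $\Psi^n_j$. Because $\kappa^n_j\in[\eta,1]$, the products of these brackets have positive limits exactly when $i\in I$ and $j\in J$, respectively. This gives Step 1.

Also $w^n_j\ge w^{n-1}_j\Psi^n_j$. As in Step 2, $w^n_j$ converges for $j\in J$, and by (11) so does $R^n_j$.

Finally, the paths constructed for Theorem 5(b) and (c) have constant flows, so they are unchanged under the new rule. ∎
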